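# Dimension-free semismoothness of symmetric-matrix-valued functions: reduction to commuting perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qi, and Tseng proved that the matrix function obtained by applying $f:\mathbb R\to\mathbb R$ to the eigenvalues of a symmetric matrix inherits $\rho$-order semismoothness from $f$ for $0<\rho\le1$. Their constant depends on the dimension and on the spacing of the eigenvalues. We determine the best constant up to a factor that depends on neither. Let $f$ be Lipschitz, and semismooth at the eigenvalues of $x$. Measure the perturbation and the Newton remainder in the Schatten $p$- and $q$-norms, where $1\le p<\infty$ and $1<q<\infty$. If $0<\rho<1$ and either $p>2$ or $p\le q$, then the best constant over all perturbations is at most $C(p,q)/(\rho(1-\rho))$ times the best constant over perturbations commuting with $x$. For $\rho=1$, a dimension-free comparison holds exactly when $p\le2q$. For $p>\max\{2,q\}$, we also find the exact uniform order of semismoothness of the projection onto the positive semidefinite cone, assuming only a power bound on the proportion of small nonzero eigenvalues.

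**Key words.** symmetric-matrix-valued function, semismoothness, Schatten norm, Schur multiplier, semidefinite complementarity problem

**AMS subject classifications.** 49J52, 47A55, 90C22, 90C33

## 1. Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, or its subspace of block-diagonal matrices with prescribed blocks. Write the spectral decomposition of $x\in\mathcal S$ as $x=\sum_\lambda\lambda Q_\lambda$, where $\lambda$ runs over the distinct eigenvalues. A function $f:\mathbb R\to\mathbb R$ induces the map $f^\square(x):=\sum_\lambda f(\lambda)Q_\lambda$. When $f$ is Lipschitz, so is $f^\square$, and the local behavior of Newton's method [15] is governed by the remainder

$$R:=f^\square(x+h)-f^\square(x)-Vh,\qquad V\in\partial f^\square(x+h),\tag{1}$$

where $\partial$ is Clarke's generalized Jacobian.

Sun and Sun [17] showed that $R=O(\|h\|^2)$ for the absolute value and for the projection onto the positive semidefinite cone. Chen, Qi, and Tseng [4, Prop. 4.10] treated general $f$. They proved that $R=o(\|h\|)$ if $f$ is semismooth, and that $R=O(\|h\|^{1+\min\{1,\rho\}})$ if $f$ is $\rho$-order semismooth. Their theorem has been extended to Euclidean Jordan algebras [18] and to spectral operators of matrices [5]. Finer expansions are known for the matrix modulus [2] and for the projection at nonsingular matrices [9].

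The inheritance theorems in [4, 5, 18] are asymptotic statements at a fixed point of a fixed space. The proof in [4], for example, needs $h$ to be smaller than half the least gap between distinct eigenvalues, and its constant comes from an eigenvector perturbation bound. It therefore does not say how large $R$ can be when $n$ is large and the eigenvalues crowd together or approach a kink of $f$.

We answer this question by comparison with the scalar case. Let $\|\cdot\|_v$ denote the Schatten $v$-norm. For $1\le p<\infty$ and $1<q<\infty$, put

$$M(\delta):=\sup\{\|R\|_q:\ \|h\|_p\le\delta,\ V\in\partial f^\square(x+h)\}.$$

Let $M_c(\delta)$ be the same supremum restricted to those $h$ that commute with $x$ and for which $f^\square$ is differentiable at $x+h$, with $V=\nabla f^\square(x+h)$. Computing $M_c$ involves only scalar remainders of $f$. The best constants of order $\rho$ are

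$$A_\rho:=\sup_{\delta>0}\frac{M(\delta)}{\delta^{1+\rho}},\qquad A^c_\rho:=\sup_{\delta>0}\frac{M_c(\delta)}{\delta^{1+\rho}}.$$

Assume that $f$ is Lipschitz, and semismooth at the eigenvalues $\lambda_1,\dots,\lambda_n$ of $x$. Our main result, Proposition 4.4, gives

$$A^c_\rho\le A_\rho\le\frac{C(p,q)}{\rho(1-\rho)}A^c_\rho\qquad\text{if }0<\rho<1\text{ and either }p>2\text{ or }p\le q.\tag{2}$$

This covers every finite $p$ when $R$ is measured in the Frobenius norm. For $\rho=1$, a comparison of this kind holds when $p\le 2q$ and fails when $p>2q$. For $0<\rho\le1$ and $p>2$, we also obtain

$$\|R\|_q\le\frac{C(p,q)}{\rho}\,\big\|(\kappa_\rho(\lambda_i))_{i=1}^n\big\|_r\,\|h\|_p^{1+\rho}\qquad\text{if }\ \frac1r=\frac1q-\frac{1+\rho}p\ge0,\tag{3}$$

where $\kappa_\rho(\lambda)$ is the scalar semismoothness constant of $f$ at $\lambda$. There is no restriction on the size of $h$, and $C(p,q)$ does not depend on $n$, $x$, or $f$. When $r<\infty$, the bound involves a power mean of the scalar constants rather than the worst one.

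Dimension-free estimates for operator functions are known under global smoothness assumptions. See [13] for Lipschitz estimates, [10] for differentiability when $f\in C^1$, and [11, 12, 14] for higher derivatives and Taylor remainders. We use the multiplier theorems of [12, 13] as tools. They do not by themselves give (2) or (3), because $f'$ may jump at the eigenvalues of $x$ and need not be continuous between them. In the commutative setting, the use of two different norms, and the link between the order and the measure of a nearly degenerate set, appear in the work of Ulbrich [19]; see also Schiela [16]. The integral transform in Proposition 4.4(a) is akin to the one used by Aleksandrov and Peller [1] for operator moduli of continuity.

Section 2 introduces the scalar moduli, and section 3 collects perturbation estimates. The main results are proved in section 4. In section 5 we apply them to the projection that occurs in the semidefinite complementarity problem (SDCP). Section 6 lists what remains open.

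For vectors, $\|\cdot\|_v$ is the $\ell^v$-norm. The singular values of $z$ are $\sigma_1(z)\ge\sigma_2(z)\ge\cdots$, with $\sigma_i(z)=0$ for $i>n$, and $\|z\|_\infty=\sigma_1(z)$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on the Schatten exponents involved, and $X\asymp Y$ if also $Y\lesssim X$.

## 2. Basic properties

A locally Lipschitz map is *semismooth* at a point if it is directionally differentiable there and its remainder, formed as in (1), is $o(\|h\|)$. It is *$\rho$-order semismooth* if the remainder is moreover $O(\|h\|^{1+\rho})$.

**Standing assumption.** The function $f$ is Lipschitz on $\mathbb R$ and semismooth at every eigenvalue of $x$.

Global Lipschitz continuity costs nothing in local questions, since a locally Lipschitz $f$ can be modified outside a large interval. Let $D_f$ be the set of points at which $f$ is differentiable. At an eigenvalue $\lambda$ of $x$, the one-sided derivatives $f'_\pm(\lambda)$ exist, and semismoothness gives

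$$f'(\mu)\to f'_\pm(\lambda)\quad\text{as }\mu\to\lambda^\pm,\ \mu\in D_f.\tag{4}$$

For such $\lambda$, for $t>0$, and for $0<\rho\le1$, define

$$N(\lambda,t):=\sup_{\mu\in D_f,\ |\mu-\lambda|\le t}|f(\mu)-f(\lambda)-f'(\mu)(\mu-\lambda)|,\qquad \kappa_\rho(\lambda):=\sup_{t>0}\frac{N(\lambda,t)}{t^{1+\rho}},$$

$$\omega(\lambda,t):=\sup_{\mu\in D_f\setminus\{\lambda\}}\frac{|f'(\mu)-f'_{\operatorname{sgn}(\mu-\lambda)}(\lambda)|}{1+|\mu-\lambda|/t},\qquad\omega(\lambda,0):=0.$$

Thus $\kappa_\rho(\lambda)$ is finite exactly when $f$ is $\rho$-order semismooth at $\lambda$. We have

$$\omega(\lambda,t)\le\omega(\lambda,ct)\le c\,\omega(\lambda,t)\qquad(c\ge1).\tag{5}$$

By (4), (5), and the boundedness of $f'$, the function $\omega(\lambda,\cdot)$ is continuous on $[0,\infty)$.

**Lemma 2.1.** *For every eigenvalue $\lambda$ of $x$ and every $t>0$:*

(a) $\omega(\lambda,t)\le(1+1/\rho)\kappa_\rho(\lambda)t^\rho$ *for $0<\rho\le1$;*

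(b) $t\,\omega(\lambda,t)\le4\int_0^\infty N(\lambda,st)\min\{s^{-2},s^{-3}\}\,ds$.

*Proof.* The derivative of $s\mapsto(f(\lambda\pm s)-f(\lambda))/s$ is bounded in modulus by $N(\lambda,s)/s^2$ almost everywhere. Hence, for $\mu=\lambda\pm d\in D_f$ with $d>0$,

$$|f'(\mu)-f'_\pm(\lambda)|\le\frac{N(\lambda,d)}d+\int_0^d\frac{N(\lambda,s)}{s^2}\,ds\le2\int_0^{2d}\frac{N(\lambda,s)}{s^2}\,ds.$$

The first inequality and $d^\rho\le t^\rho(1+d/t)$ give (a). For (b), use the second inequality, note that $(1+d/t)^{-1}\le2\min\{1,t/s\}$ for $s\le2d$, and rescale the integral. ∎

Write $g[\mu,\nu]$ for the divided difference of a function $g$, with $g[\mu,\mu]:=g'(\mu)$. By [4, Prop. 4.3], $f^\square$ is differentiable at $y=\sum_\mu\mu P_\mu$ exactly when all eigenvalues of $y$ lie in $D_f$, and then

$$\nabla f^\square(y)h=\sum_{\mu,\nu}f[\mu,\nu]P_\mu hP_\nu.\tag{6}$$

Suppose that $y=x+h$ commutes with $x$ and has eigenvalues $\mu_i\in D_f$ in a common eigenbasis. With $V=\nabla f^\square(y)$, the eigenvalues of $R$ are $f(\mu_i)-f(\lambda_i)-f'(\mu_i)(\mu_i-\lambda_i)$. The $\mu_i$ can be chosen independently, so

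$$\big\|(N(\lambda_i,t_i))_{i=1}^n\big\|_q\le M_c(\|t\|_p)\qquad\forall t\in(0,\infty)^n.\tag{7}$$

## 3. Multiplier and perturbation estimates

A *family* will mean a finite family of mutually orthogonal projections. For two families $(E_j)$ and $(E_j')$ and for $1\le v<\infty$, we have

$$\Big\|\sum_jE_jz_jE'_j\Big\|_v^v=\sum_j\|E_jz_jE'_j\|_v^v,\qquad\sum_j\|E_jzE'_j\|_v^v\le\|z\|_v^v.\tag{8}$$

The inequality follows from the identity by averaging $(\sum_j s_jE_j)z(\sum_j s_jE'_j)$ over signs $s_j=\pm1$. Applying it to $z^Tz$ gives

$$\sum_j\|zE_j\|_v^v\le\|z\|_v^v\qquad(v\ge2).\tag{9}$$

A linear map $L$ has *size $a$* if $\|Lz\|_v\lesssim a\|z\|_v$ for all $1<v<\infty$. A bilinear map $B$ has *size $a$* if

$$\|B(z,z')\|_v\lesssim a\|z\|_{v_1}\|z'\|_{v_2}$$

for all symmetric $z,z'$ whenever $2<v_1,v_2<\infty$ and $1/v=1/v_1+1/v_2$.

For families indexed by real numbers, the Schur multiplier with symbol $\varphi$ is $S_\varphi z:=\sum_{s,t}\varphi(s,t)E_szE'_t$. The families will be clear from the variables of the symbol.

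**Lemma 3.1.** *The map $S_\varphi$ has size $a$ in each of the following cases.*

(a) *$\varphi(s,t)=g[s,t]$, where $g$ is $a$-Lipschitz and is differentiable at any index common to the two families.*

(b) *For every $t$, the maximum modulus of $\varphi(\cdot,t)$ plus its total variation is at most $a$.*

*Proof.* With the terms $s=t$ omitted, (a) is the theorem of Potapov and Sukochev [13, Thm. 7]. The omitted terms are bounded by (8).

Part (b) is also known; compare [8, Rem. 3.3]. Each $\varphi(\cdot,t)$ is a difference of two nondecreasing functions with values in $[0,a]$, so we may assume that it is such a function. Then $\varphi=\int_0^a1_{\{\varphi>u\}}\,du$, and each set $\{\varphi>u\}$ has the form $\{(s,t):s\ge s_u(t)\}$. After the projections $E'_t$ are grouped by the value of $s_u(t)$, the corresponding multiplier is a block triangular truncation. Such truncations have size $1$ by Macaev's theorem [7]. ∎

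For the rest of this section, let $y=x+h=\sum_\mu\mu P_\mu$ have no eigenvalue in common with $x$. The letters $\mu,\nu$ denote eigenvalues of $y$, and $\lambda,\xi$ denote eigenvalues of $x$. We have

$$P_\nu hQ_\lambda=(\nu-\lambda)P_\nu Q_\lambda.\tag{10}$$

For $g$ differentiable at the eigenvalues of $y$, the second divided difference is

$$g[\mu,\nu,\lambda]=\frac{g[\mu,\nu]-g[\nu,\lambda]}{\mu-\lambda}=\frac{g[\mu,\nu]-g[\mu,\lambda]}{\nu-\lambda}.\tag{11}$$

For a symbol $m$ of three variables, put

$$T_m(z,z'):=\sum_{\mu,\nu,\lambda}m(\mu,\nu,\lambda)P_\mu zP_\nu z'Q_\lambda.$$

By (6), (10), and (11), the remainder $R_g:=g^\square(y)-g^\square(x)-\nabla g^\square(y)h$ satisfies

$$R_g=S_{g[\mu,\lambda]}h-S_{g[\mu,\nu]}h=-T_{g[\mu,\nu,\lambda]}(h,h).\tag{12}$$

**Lemma 3.2.** (a) *If $g$ has an $a$-Lipschitz derivative, then $T_{g[\mu,\nu,\lambda]}$ has size $a$.*

(b) *If $m=\varphi_1(\mu,\nu)\varphi_2(\nu,\lambda)\varphi_3(\mu,\lambda)$ and $S_{\varphi_j}$ has size $a_j$, then $T_m$ has size $a_1a_2a_3$.*

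*Proof.* For $g\in C^2$, part (a) is the theorem of Potapov, Skripka, and Sukochev [12, Thm. 5.3], in the form for distinct operators stated in [3, Thm. 2.3]. The general case follows by mollification, using (11). Part (b) follows from $T_m(z,z')=S_{\varphi_3}\big((S_{\varphi_1}z)(S_{\varphi_2}z')\big)$ and Hölder's inequality. ∎

If $g$ has a kink at $\lambda$, then $g[\mu,\nu,\lambda]$ is unbounded as $\mu$ and $\nu$ approach $\lambda$ from opposite sides. The next lemma controls this singular part. Fix an eigenvalue $\lambda$ of $x$ and an open interval $U$ centered at $\lambda$, and let $P:=\sum_{\mu\in U}P_\mu$. Put $k(\mu,\nu):=1/|\mu-\nu|$ if $\mu,\nu\in U$ lie on opposite sides of $\lambda$, and $k(\mu,\nu):=0$ otherwise. For a spectral projection $e$ of $x$, define

$$Z_\lambda(e):=S_k\big((x-\lambda I)e\big)\,hQ_\lambda.\tag{13}$$

This expression is additive in $e$, and $Z_\lambda(e)=PZ_\lambda(e)Q_\lambda$.

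**Lemma 3.3.** *Suppose that all eigenvalues belonging to $e$ are at distance at least $d>0$ from $\lambda$. Let $v,v_1,v_2\in(1,\infty)$ satisfy $1/v=1/v_1+1/v_2$.*

(a) $\|Z_\lambda(e)\|_v\lesssim\|ehP\|_v$.

(b) *$Z_\lambda(e)=W(h,h)$ for a bilinear map $W=PWQ_\lambda$, independent of the exponents, such that for symmetric $z,z'$,*

$$\|W(z,z')\|_v\lesssim d^{-1}\|ezP\|_{v_1}\|z'P\|_{v_2}.$$

*Proof.* By translation we may take $\lambda=0$. Split $P=P_++P_-$ and $e=e_++e_-$ according to the signs of the eigenvalues. Let $\varphi(\xi,\nu):=\xi/(\nu-\xi)$ when $\xi\nu<0$, and $\varphi:=0$ otherwise. By Lemma 3.1(b), the linear map

$$Y(z):=P_+S_\varphi(e_+zP_-)+\big(S_\varphi(e_-zP_+)\big)^TP_-$$

satisfies $\|Y(z)\|_v\lesssim\|ezP\|_v$ for every $1<v<\infty$. By (10), $Y(h)=P_+xeP_-$. Hence $S_k(xe)=S_k(Y(h)+Y(h)^T)$.

(a) Since $P_\nu hQ_0=\nu P_\nu Q_0$, we have $Z_0(e)=S_{\nu k}(Y(h)+Y(h)^T)Q_0$. The symbol $\nu k(\mu,\nu)$ has modulus at most $1$ and variation in $\mu$ at most $2$. Lemma 3.1(b) gives the claim.

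(b) Write $k=k_0+k_1$, where $k_0$ is the restriction of $k$ to $|\mu|,|\nu|\le d/2$. For fixed $\nu$, the function $k_1(\cdot,\nu)$ is at most $2/d$, is monotone on an interval, and vanishes off that interval. So $S_{k_1}$ has size $1/d$. As in (a), $S_{\nu k_0}$ has size $1$.

For $j=0,1$, put

$$X_j(z):=\sum\frac{\xi^j}{\nu-\xi}Q_\xi zP_\nu,$$

summed over the eigenvalues $\xi$ belonging to $e$ and over $\nu\in U$ with $|\nu|\le d/2$. The symbol is bounded by $2d^{j-1}$ and is monotone in $\xi$ on each of the half-lines $\xi\ge d$ and $\xi\le-d$. Thus $\|X_j(z)\|_v\lesssim d^{j-1}\|ezP\|_v$ for every $1<v<\infty$. By (10), $X_j(h)=x^jeP'$, where $P'$ is the part of $P$ with $|\nu|\le d/2$. Therefore $X_1(h)^TX_0(h)=P'xeP'$, and

$$W(z,z'):=S_{k_1}\big(Y(z)+Y(z)^T\big)Pz'Q_0+S_{\nu k_0}\big(X_1(z)^TX_0(z')\big)Q_0$$

satisfies $W(h,h)=Z_0(e)$. Hölder's inequality gives the bound. ∎

## 4. Semismoothness estimates for symmetric-matrix functions

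We first decompose $f$ relative to a set $G$ of eigenvalues at which $\omega$ is small. The construction is in the spirit of Whitney's extension theorem. Its purpose is to write the rough part of $f$ as a product of two Lipschitz functions, to which the Leibniz rule can be applied. For an eigenvalue $\lambda$ of $x$, let

$$b(\lambda):=\tfrac12\big(f'_+(\lambda)-f'_-(\lambda)\big).$$

**Lemma 4.1.** *Let $G$ be a nonempty set of eigenvalues of $x$, and let $a,\eta>0$ satisfy $\omega(\lambda,\eta)\le a\eta$ for all $\lambda\in G$. Put*

$$w:=\operatorname{dist}(\cdot,G),\qquad K:=\{\lambda\in G:|b(\lambda)|>2a\eta\},\qquad\varepsilon_\lambda:=|b(\lambda)|/(8a).$$

(a) *Every $\lambda\in K$ is at distance more than $4\varepsilon_\lambda$ from the other points of $G$.*

(b) *We can write $f=f_0+f_1+wu$, where*

$$\operatorname{Lip}f_0\lesssim a\eta,\qquad\operatorname{Lip}f_1'\lesssim a,\qquad\operatorname{Lip}u\lesssim a,$$

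*$u=b$ on $K$, and $u=0$ on $G\setminus K$.*

*Proof.* The hypothesis says that

$$|f'(\mu)-f'_\pm(\lambda)|\le a(\eta+|\mu-\lambda|)\qquad(\lambda\in G,\ \mu\in D_f,\ \pm(\mu-\lambda)>0).\tag{14}$$

Let $c:=(f'_++f'_-)/2$ on $G$. For distinct $\lambda,\lambda'\in G$, apply (14) at $\lambda'$ and let $\mu\to\lambda^\pm$. By (4), both numbers $f'_\pm(\lambda)$ lie within $a(\eta+|\lambda-\lambda'|)$ of the same one-sided derivative at $\lambda'$. Together with the symmetric statement, this gives

$$|b(\lambda)|\le a(\eta+|\lambda-\lambda'|),\qquad|c(\lambda)-c(\lambda')|\le2a(\eta+|\lambda-\lambda'|).\tag{15}$$

The first inequality proves (a).

For (b), define

$$\Phi(\mu):=\min_{\lambda\in G}\{c(\lambda)+2a|\mu-\lambda|\},\qquad\zeta(\mu):=\sum_{\lambda\in K}b(\lambda)\max\{0,1-|\mu-\lambda|/\varepsilon_\lambda\}.$$

Then $\Phi$ is $2a$-Lipschitz, and $|\Phi-c|\le2a\eta$ on $G$ by (15). By (a), $\zeta$ is $8a$-Lipschitz, equals $b$ on $K$, and vanishes on $G\setminus K$. In particular, $|\zeta-b|\le2a\eta$ on $G$.

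Almost every $\mu$ has a unique nearest point $\lambda\in G$, and then $w'(\mu)=\operatorname{sgn}(\mu-\lambda)$. Up to errors bounded by an absolute multiple of $a(\eta+w(\mu))$, the three quantities $f'(\mu)$, $\Phi(\mu)$, and $(w\zeta)'(\mu)$ equal $c(\lambda)+b(\lambda)w'(\mu)$, $c(\lambda)$, and $b(\lambda)w'(\mu)$, respectively. Hence

$$\psi:=f'-\Phi-(w\zeta)'\quad\text{satisfies}\quad|\psi|\lesssim a(\eta+w)\quad\text{a.e.}$$

Let $f_0$ be a primitive of $\psi1_{\{w\le\eta\}}$. Then $\operatorname{Lip}f_0\lesssim a\eta$, and $\psi_1:=\psi1_{\{w>\eta\}}$ satisfies $|\psi_1|\lesssim aw$.

On each bounded component $J$ of $\mathbb R\setminus G$, set $\beta:=\int_J\psi_1\big/\int_Jw$, and set $\beta:=0$ elsewhere. Then $|\beta|\lesssim a$. The function $\beta w$ is continuous, so $\operatorname{Lip}(\beta w)\lesssim a$. Let $f_1$ be a primitive of $\Phi+\beta w$.

The function $g:=f-f_0-f_1-w\zeta$ has derivative $\psi_1-\beta w$, whose integral over each $J$ is zero. We can therefore choose the constant in $f_1$ so that $g=0$ on $G$. Now $|g'|\lesssim aw$, and hence $|g|\lesssim aw^2$. It follows that $g/w$, extended by zero on $G$, is continuous and has Lipschitz constant $\lesssim a$. Take $u:=\zeta+g/w$. ∎

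In this setting, let $Q_G:=\sum_{\lambda\in G}Q_\lambda$. For $\lambda\in K$, form $Z_\lambda$ in (13) with the interval $U_\lambda:=(\lambda-\varepsilon_\lambda,\lambda+\varepsilon_\lambda)$, and put

$$P^\lambda:=\sum_{\mu\in U_\lambda}P_\mu,\qquad e_\lambda:=\sum_{0<|\xi-\lambda|<2\varepsilon_\lambda}Q_\xi.$$

By Lemma 4.1(a), both $(P^\lambda)$ and $(e_\lambda)$ are families, and $e_\lambda Q_G=0$.

**Lemma 4.2.** *Under the hypotheses of Lemma 4.1, there is a Borel null set in $\mathbb R$, depending only on $f,x,G,a,\eta$, with the following property. If $y=x+h$ has no eigenvalue in this set, then $f^\square$ is differentiable at $y$ and*

$$R_fQ_G=Lh+B(h,h)+\sum_{\lambda\in K}2b(\lambda)Z_\lambda(e_\lambda),\tag{16}$$

*where $L$ is linear of size $a\eta$ and $B$ is bilinear of size $a$. Both maps may depend on $y$.*

*Proof.* Exclude the eigenvalues of $x$ and the points where one of $f,f_0,w,u$ is not differentiable. By (12) and Lemma 3.1(a), the term $R_{f_0}Q_G$ has the form $Lh$. By (12) and Lemma 3.2(a), the term $R_{f_1}Q_G$ can be included in $B$.

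It remains to treat $wu$. For $\lambda\in G$ we have $w(\mu)=(\mu-\lambda)w[\mu,\lambda]$. The Leibniz rule and (11) therefore give

$$(wu)[\mu,\nu,\lambda]=w[\mu,\lambda]\big(u[\mu,\nu]-u[\nu,\lambda]\big)+w[\mu,\nu]u[\nu,\lambda]+w[\mu,\nu,\lambda]u(\lambda).$$

By Lemmas 3.1(a) and 3.2(b), all terms but the last define bilinear maps of size $a$. The last term vanishes unless $\lambda\in K$. For $\lambda\in K$, put

$$\chi(\mu,\lambda):=1_{U_\lambda}(\mu),\qquad\theta(\mu,\lambda):=\frac{b(\lambda)(1-\chi(\mu,\lambda))}{\mu-\lambda},$$

and let both symbols vanish for $\lambda\notin K$. By Lemma 3.1(b), $S_\chi$ has size $1$ and $S_\theta$ has size $a$. By (11),

$$\begin{aligned}u(\lambda)w[\mu,\nu,\lambda]={}&\theta(\mu,\lambda)\big(w[\mu,\nu]-w[\nu,\lambda]\big)+\chi(\mu,\lambda)\theta(\nu,\lambda)\big(w[\mu,\nu]-w[\mu,\lambda]\big)\\&+\chi(\mu,\lambda)\chi(\nu,\lambda)\,b(\lambda)\,w[\mu,\nu,\lambda].\end{aligned}$$

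The first two terms again define maps of size $a$.

On $U_\lambda$ we have $w=|\cdot-\lambda|$, so the third term equals $2b(\lambda)k(\mu,\nu)$. Moreover, $P_\mu hP_\nu=-P_\mu(x-\lambda I)P_\nu$ for $\mu\ne\nu$. By (12), the third term thus contributes

$$\sum_{\lambda\in K}2b(\lambda)\big(Z_\lambda(e_\lambda)+Z_\lambda(I-Q_\lambda-e_\lambda)\big).$$

Apply Lemma 3.3(b) to $I-Q_\lambda-e_\lambda$ with $d=2\varepsilon_\lambda$, and call the resulting map $W_\lambda$. Since $2|b(\lambda)|/d=8a$, we obtain from (8), Hölder's inequality, and (9) that

$$\Big\|\sum_{\lambda\in K}2b(\lambda)W_\lambda(z,z')\Big\|_v\lesssim a\Big(\sum_{\lambda\in K}\|zP^\lambda\|_{v_1}^v\|z'P^\lambda\|_{v_2}^v\Big)^{1/v}\le a\|z\|_{v_1}\|z'\|_{v_2}$$

for $v_1,v_2>2$. This sum can also be included in $B$, which proves (16). ∎

We now apply Lemma 4.2 once for each dyadic block of singular values of $R$. To estimate a singular value of index about $2^l$, we may discard about $2^l$ of the worst eigenvalues of $x$. We also split $h$ at rank $2^l$, as in real interpolation. Define

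$$\Theta(\delta):=\sup\Big\{\big\|(t_i\,\omega(\lambda_i,t_i))_{i=1}^n\big\|_q:\ t\in[0,\infty)^n,\ \|t\|_p\le\delta\Big\}.$$

**Proposition 4.3.** *Let $f$ be Lipschitz, and semismooth at the eigenvalues of $x$. Let $1<q<\infty$. For every $h\in\mathcal S$ and every $V\in\partial f^\square(x+h)$:*

(a) *$\|R\|_q\le C(p,q)\,\Theta(\|h\|_p)$ if $2<p<\infty$;*

(b) *$\|R\|_q\le C(q)\max_i\omega(\lambda_i,\|h\|_\infty)\,\|h\|_q$.*

*Proof.* We may assume $h\ne0$. Take the union of the null sets in Lemma 4.2 over all admissible $G$ and all admissible rational $a,\eta$. The matrices with an eigenvalue in this union form a null subset of $\mathcal S$, by Fubini's theorem along the lines $y+\mathbb RI$.

The generalized Jacobian is the convex hull of the limits of Jacobians taken outside any prescribed null set [6, 20]. By (5), the right-hand sides of (a) and (b) are continuous in $h$. It is therefore enough to treat $y=x+h$ outside the above null set, with $V=\nabla f^\square(y)$.

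(a) *Step 1: choice of scales.* Fix exponents, depending only on $p$ and $q$, such that

$$2<p_0<p<p_1<\infty,\qquad1<q_0<\min\{q,p_0/2\}.$$

Let $l$ run over the integers with $1\le2^l\le n$. Write $h=h'_l+h''_l$, where $h'_l$ retains $2^l$ eigenvalues of largest modulus in a spectral decomposition of $h$. Choose a rational $\eta_l$ with

$$\eta_l/2\le2^{-l/p_0}\|h'_l\|_{p_0}+2^{-l/p_1}\|h''_l\|_{p_1}\le\eta_l.\tag{17}$$

For $m\ge0$, put $\alpha_m:=2^{m/p}\sigma_{2^m}(h)$, so that $\sum_m\alpha_m^p\le2\|h\|_p^p$. Grouping the singular values dyadically gives

$$2^{l/p}\eta_l\lesssim\sum_{m\le l}2^{(m-l)(1/p_0-1/p)}\alpha_m+\sum_{m\ge l}2^{(l-m)(1/p-1/p_1)}\alpha_m.$$

By Young's convolution inequality,

$$\sum_l2^l\eta_l^p\lesssim\|h\|_p^p.\tag{18}$$

Let $\Omega_l$ be the $2^l$th largest of the $n$ numbers $\omega(\lambda_i,\eta_l)$. Let $G_l$ be the set of eigenvalues $\lambda$ with $\omega(\lambda,\eta_l)\le\Omega_l$. Then $G_0$ is the whole spectrum of $x$, and

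$$\operatorname{rank}(I-Q_{G_l})\le2^l-1.\tag{19}$$

*Step 2: the regular terms.* Fix $l$, and let $\|z\|_{(l)}$ be the mean of the $2^l$ largest singular values of $z$. This is a norm, and

$$\sigma_{2^l}(z)\le\|z\|_{(l)}\le2^{-l/v}\|z\|_v\qquad(v\ge1).\tag{20}$$

Apply Lemma 4.2 with $G=G_l$, $\eta=\eta_l$, and any rational $a>\Omega_l/\eta_l$. Substitute $h=h'_l+h''_l$ in the arguments of $L$ and $B$. Measure $h'_l$ in the $p_0$-norm and $h''_l$ in the $p_1$-norm. By (17) and (20),

$$\|Lh+B(h,h)\|_{(l)}\lesssim a\eta_l^2.\tag{21}$$

*Step 3: the kink terms.* For an eigenvalue $\xi\notin G_l$, let $m(\xi)$ be the largest $m<l$ with $\xi\in G_m$. Let $E_m$ be the spectral projection of $x$ for the eigenvalues $\xi\notin G_l$ with $m(\xi)=m$. The last term in (16) equals $\sum_{m<l}Z^{(m)}$, where

$$Z^{(m)}:=\sum_{\lambda\in K}2b(\lambda)Z_\lambda(e_\lambda E_m).$$

The eigenvalues belonging to $E_m$ lie outside $G_{m+1}$, so $\operatorname{rank}E_m<2^{m+1}$. Hölder's inequality and (17) yield

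$$\|E_mh\|_v\le\|E_mh'_m\|_v+\|E_mh''_m\|_v\lesssim2^{m/v}\eta_m\qquad(1\le v\le p_0).\tag{22}$$

For $\lambda\in K$ with $e_\lambda E_m\ne0$, let $\xi$ be an eigenvalue belonging to $e_\lambda E_m$ that is closest to $\lambda$, and put $d_\lambda:=|\xi-\lambda|>0$. We have $\omega(\xi,\eta_m)\le\Omega_m$. Letting $\mu\to\lambda^\pm$ in the definition of $\omega(\xi,\eta_m)$ gives

$$|b(\lambda)|\le\Omega_m(1+d_\lambda/\eta_m).$$

If $d_\lambda\le\eta_m$, then $|b(\lambda)|\le2\Omega_m$. By Lemma 3.3(a), (8), and (22), these $\lambda$ contribute to $Z^{(m)}$ a matrix whose $q_0$-norm is

$$\lesssim\Omega_m\Big(\sum_\lambda\|e_\lambda E_mhP^\lambda\|_{q_0}^{q_0}\Big)^{1/q_0}\le\Omega_m\|E_mh\|_{q_0}\lesssim2^{m/q_0}\Omega_m\eta_m.$$

If $d_\lambda>\eta_m$, then $|b(\lambda)|/d_\lambda\le2\Omega_m/\eta_m$. Use Lemma 3.3(b) to write

$$Z_\lambda(e_\lambda E_m)=W_\lambda(h,h'_m)+W_\lambda(h,h''_m).$$

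Let $(z',v_2)$ be either $(h'_m,p_0)$ or $(h''_m,p_1)$, and put $1/v_1:=1/q_0-1/v_2$. The choice of $q_0$ ensures $1<v_1\le p_0$. Summing over these $\lambda$, and using (8), (9), Hölder's inequality, (17), and (22), we get

$$\Big\|\sum_\lambda2b(\lambda)W_\lambda(h,z')\Big\|_{q_0}\lesssim\frac{\Omega_m}{\eta_m}\|E_mh\|_{v_1}\|z'\|_{v_2}\lesssim2^{m/q_0}\Omega_m\eta_m.$$

The two cases together give

$$\|Z^{(m)}\|_{q_0}\lesssim2^{m/q_0}\Omega_m\eta_m.\tag{23}$$

*Step 4: summation.* By (19), $\sigma_{2^{l+1}-1}(R)\le\sigma_{2^l}(RQ_{G_l})$. Combine (16), (20), (21), and (23), and let $a\downarrow\Omega_l/\eta_l$. This yields

$$\sigma_{2^{l+1}-1}(R)\lesssim\sum_{m\le l}2^{(m-l)/q_0}\Omega_m\eta_m.$$

Since $q_0<q$, Young's inequality gives

$$\|R\|_q^q\le\sum_l2^{l+1}\sigma_{2^{l+1}-1}(R)^q\lesssim\sum_l2^l(\Omega_l\eta_l)^q.\tag{24}$$

Choose disjoint sets $\mathcal I_l\subseteq\{1,\dots,n\}$ successively, with $|\mathcal I_0|=1$ and $|\mathcal I_l|=2^{l-1}$ for $l\ge1$, so that $\omega(\lambda_i,\eta_l)\ge\Omega_l$ for $i\in\mathcal I_l$. This is possible because at stage $l\ge1$ at least $2^l$ indices qualify, and only $2^{l-1}$ have been used.

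Set $t_i:=\eta_l$ for $i\in\mathcal I_l$, and $t_i:=0$ for the remaining indices. By (24), $\|R\|_q\lesssim\Theta(\|t\|_p)$, and by (18), $\|t\|_p\lesssim\|h\|_p$. Finally, (5) gives $\Theta(c\delta)\le c^2\Theta(\delta)$ for $c\ge1$. This proves (a).

(b) Let $G$ be the whole spectrum of $x$. Choose rational numbers $\eta\in[\|h\|_\infty,2\|h\|_\infty]$ and $a>\max_i\omega(\lambda_i,\eta)/\eta$. All $e_\lambda$ vanish, so (16) gives

$$\|R\|_q\lesssim a\eta\|h\|_q+a\|h\|_{2q}^2\le2a\eta\|h\|_q.$$

Let $a$ decrease to its lower bound and use (5). ∎

With $q=2$, part (b) and Lemma 2.1(a) already imply both remainder estimates of [4, Prop. 4.10]. Part (a) leads to our main result.

**Proposition 4.4.** *Let $f$ be Lipschitz, and semismooth at the eigenvalues of $x\in\mathcal S$. Let $1\le p<\infty$ and $1<q<\infty$. The following statements hold with a constant $C$ depending only on $p$ and $q$.*

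(a) *If $p>2$, then for every $\delta>0$,*

$$M_c(\delta)\le M(\delta)\le C\left(\delta\int_0^\delta\frac{M_c(s)}{s^2}\,ds+\delta^2\int_\delta^\infty\frac{M_c(s)}{s^3}\,ds\right).$$

(b) *If $p>2$, $0<\rho\le1$, and $1/r:=1/q-(1+\rho)/p\ge0$, then*

$$A_\rho\le\frac C\rho\big\|(\kappa_\rho(\lambda_i))_{i=1}^n\big\|_r.$$

(c) *If $0<\rho<1$ and either $p>2$ or $p\le q$, then*

$$A^c_\rho\le A_\rho\le\frac C{\rho(1-\rho)}A^c_\rho.$$

(d) *If $p\le2q$, then $A_1^c\le A_1\le CA_1^c$.*

*Proof.* The lower bounds follow from the definitions.

(a) By continuity, the supremum defining $\Theta(\delta)$ may be taken over $t\in(0,\infty)^n$. Lemma 2.1(b), Minkowski's inequality, and (7) give

$$\Theta(\delta)\le4\int_0^\infty M_c(s\delta)\min\{s^{-2},s^{-3}\}\,ds.$$

Apply Proposition 4.3(a) and change variables.

(b) By Lemma 2.1(a) and Hölder's inequality,

$$\Theta(\delta)\le(1+1/\rho)\big\|(\kappa_\rho(\lambda_i))_{i=1}^n\big\|_r\,\delta^{1+\rho}.$$

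Apply Proposition 4.3(a) again.

(c) If $p>2$, insert $M_c(s)\le A^c_\rho s^{1+\rho}$ into (a). For the other case, let all but one coordinate of $t$ tend to zero in (7). This shows that

$$\max_i\kappa_\rho(\lambda_i)\le A^c_\rho\qquad(0<\rho\le1).\tag{25}$$

If $p\le q$, then $\|h\|_\infty^\rho\|h\|_q\le\|h\|_p^{1+\rho}$. The claim follows from Proposition 4.3(b), Lemma 2.1(a), and (25).

(d) Apply (b) with $\rho=1$, $r=\infty$, and $2q$ in place of $p$. Then use (25) and $\|h\|_{2q}\le\|h\|_p$. ∎

The next section shows that the condition $p\le2q$ in (d) is necessary.

## 5. Applications to the SDCP

Given $F:\mathcal S\to\mathcal S$, the SDCP asks for positive semidefinite $X,Y$ with $\operatorname{tr}(XY)=0$ and $Y=F(X)$. Following [4, sec. 5], it can be written as

$$X-[X-Y]_+=0,\qquad F(X)-Y=0,$$

where $[\,\cdot\,]_+=f^\square$ for $f=\max\{0,\cdot\}$. We fix this $f$ from now on. Near a solution $(X^*,Y^*)$, the Newton remainder of the first equation is $-R$, with $x=X^*-Y^*$ and $h=(X-X^*)-(Y-Y^*)$. The moduli of the eigenvalues of $x$ are the eigenvalues of $X^*+Y^*$.

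To compare problems of different sizes, use the normalized norms $|z|_v:=n^{-1/v}\|z\|_v$. For $\gamma>0$, let $\mathcal C_\gamma$ consist of the symmetric matrices, of all sizes, such that

$$\#\{i:0<|\lambda_i|\le s\}\le ns^\gamma\qquad\forall s>0.\tag{26}$$

This is a spectral version of the growth condition in [19]. Zero eigenvalues are not counted, so strict complementarity may fail to any extent. Nonzero eigenvalues may be as small as $n^{-1/\gamma}$.

Let $\mathcal M(\delta)$ be the supremum of $|R|_q$ over $x\in\mathcal C_\gamma$, $|h|_p\le\delta$, and $V\in\partial f^\square(x+h)$. Let $\mathcal M_c(\delta)$ be its restriction to commuting perturbations, as in the definition of $M_c$. In this section, implied constants may also depend on $\gamma$.

**Proposition 5.1.** *Let $1<q<p<\infty$, $p>2$, and $\gamma>0$. Put*

$$\rho_*:=\frac{\gamma(p-q)}{q(p+\gamma)}.$$

(a) *For all sufficiently small $\delta>0$,*

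$$\mathcal M(\delta)\asymp\begin{cases}\delta^{1+\rho_*}&\text{if }\rho_*<1,\\ \delta^2\big(\log(1/\delta)\big)^{1/\gamma}&\text{if }\rho_*=1,\\ \delta^2&\text{if }\rho_*>1.\end{cases}$$

(b) *$\mathcal M_c(\delta)\le2^{1/q}\delta^{1+\rho_*}$ for all $\delta>0$.*

(c) *If $p>2q$, there is no constant $C$ such that $A_1\le CA_1^c$ for all $n$ and $x$.*

*Proof.* Put $s:=\delta^{p/(p+\gamma)}$. Then $\delta=s^{1+\gamma/p}$ and $\delta^{1+\rho_*}=s^{1+\gamma/q}$.

(a) *Upper bounds.* We have $\omega(0,t)=0$, and $t\,\omega(\lambda,t)=t^2/(t+|\lambda|)$ for $\lambda\ne0$. Proposition 4.3(a) keeps its form when all norms are normalized. So it suffices to bound the normalized $q$-norm of the vector with entries $t_i^2/(t_i+|\lambda_i|)$ for $\lambda_i\ne0$ and zero otherwise, subject to $|t|_p\le\delta$.

Each entry is at most $t_i$. By Hölder's inequality and (26), the indices with $0<|\lambda_i|\le s$ contribute at most $\delta s^{\gamma(1/q-1/p)}=\delta^{1+\rho_*}$.

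Consider next the indices with $|\lambda_i|>s$. If $p\le2q$, then $\rho_*<1$, and the $i$th entry is at most $t_i^{p/q}s^{1-p/q}$. These indices contribute at most $\delta^{p/q}s^{1-p/q}=\delta^{1+\rho_*}$.

If $p>2q$, put $1/r:=1/q-2/p$. By Hölder's inequality and (26), their contribution is at most

$$\delta^2\Big(\frac1n\sum_{|\lambda_i|>s}|\lambda_i|^{-r}\Big)^{1/r}\le\delta^2\Big(r\int_s^\infty u^{-r-1}\min\{u^\gamma,1\}\,du\Big)^{1/r}.$$

The cases $\rho_*<1$, $\rho_*=1$, and $\rho_*>1$ correspond to $\gamma<r$, $\gamma=r$, and $\gamma>r$. For small $\delta$, the last expression is bounded by a constant times $\delta^2s^{\gamma/r-1}=\delta^{1+\rho_*}$, $\delta^2(\log(1/\delta))^{1/\gamma}$, and $\delta^2$, respectively.

*Lower bounds.* Let $n=2m$ and $\xi_i:=(i/m)^{1/\gamma}$. For a piecewise continuous function $\tau$ with $0\le\tau(\xi)\le\xi$ on $(0,1]$, take

$$x=\bigoplus_{i=1}^m\begin{pmatrix}\xi_i&0\\0&-\xi_i\end{pmatrix},\qquad h=\bigoplus_{i=1}^m\begin{pmatrix}0&\tau(\xi_i)\\\tau(\xi_i)&0\end{pmatrix}.$$

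Then $x\in\mathcal C_\gamma$, and $x+h$ is nonsingular. A block of $x+th$ has absolute value $(\xi^2+t^2\tau^2)^{1/2}I$. Since $f(\mu)=(\mu+|\mu|)/2$, the corresponding block of $R$ is

$$-\frac\xi2\Big(1-\frac{\xi}{\sqrt{\xi^2+\tau^2}}\Big)I.$$

For $\tau\le\xi$, its singular values are at least $\tau^2/(8\xi)$. Letting $m\to\infty$, we obtain

$$\mathcal M(\delta)\ge\tfrac18\|\tau^2/\xi\|_{L^q}\quad\text{whenever}\quad\|\tau\|_{L^p}<\delta,$$

where the norms refer to the measure $\gamma\xi^{\gamma-1}d\xi$ on $(0,1)$.

The choice $\tau(\xi)=\xi1_{\{\xi\le s\}}$ gives $\mathcal M(\delta)\gtrsim\delta^{1+\rho_*}$. The choice $\tau(\xi)=\delta\xi$ gives $\mathcal M(\delta)\gtrsim\delta^2$.

If $\rho_*=1$, then $\gamma/q=1+2\gamma/p$. Take $\delta$ so small that $\Lambda:=\gamma\log(1/s)\ge1$, and let

$$\tau(\xi):=\tfrac12\delta\Lambda^{-1/p}\xi^{-\gamma/p}1_{\{\xi\ge s\}}.$$

Then $\tau(\xi)\le\xi$ and $\|\tau\|_{L^p}=\delta/2$. Moreover,

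$$\|\tau^2/\xi\|_{L^q}=\tfrac14\delta^2\Lambda^{1/q-2/p}=\tfrac14\delta^2\Lambda^{1/\gamma}.$$

This completes the proof of (a).

(b) Let $h$ commute with $x$, and let $t_i$ be the moduli of its eigenvalues in a common eigenbasis. The $i$th scalar remainder has modulus at most $|\lambda_i|1_{\{t_i\ge|\lambda_i|\}}$. Splitting the indices at $|\lambda_i|=s$ gives

$$|R|_q^q\le s^{q+\gamma}+\delta^ps^{q-p}=2s^{q+\gamma}.$$

(c) Choose $\gamma$ with $1/\gamma=1/q-2/p$, so that $\rho_*=1$. Normalizing the norms multiplies $A_1$ and $A_1^c$ by the same factor. By (b), the normalized $A_1^c$ is bounded on $\mathcal C_\gamma$. By (a), the normalized $A_1$ is unbounded there. ∎

For example, take $\gamma=1$, which corresponds to a bounded density of nonzero eigenvalues near zero. Then $|R|_2\lesssim|h|_4^{6/5}$ for small $|h|_4$, uniformly in the dimension, and the exponent $6/5$ cannot be increased.

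## 6. Final remarks

For $0<\rho<1$ and the exponents in Proposition 4.4(c), the best constant of $\rho$-order semismoothness of $f^\square$ is determined by scalar remainders, up to a dimension-free factor. For $\rho=1$ and $p>2q$, noncommuting perturbations can be worse by an unbounded factor.

Some questions remain. The comparison (2) is not established here for all of the range $q<p\le2$, and the endpoints $p=\infty$ and $q\in\{1,\infty\}$ are not treated. We have not tried to optimize $C(p,q)$. Finally, our results concern the remainder only. A dimension-independent convergence theorem for Newton's method also needs uniform stability of the Newton equations and, when $p>q$, a way to return from the weaker norm to the stronger one, such as the smoothing step in [19].
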